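\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Limits to Estimating the Periodicity of a\\ General Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An AR(2) fit can locate a sharp spectral peak at a rate faster than $n^{-1/2}$. Kreiss, Maouris and Paparoditis (2025) proved this for an autoregression with two complex roots at distance about $\delta$ from the unit circle, driven by noise with a positive spectral density and summable second and fourth order cumulants. We determine how far any estimator can improve on their result, at every confidence level. Let $\delta$ be small and let the frequency be bounded away from $0$ and $\pi$. For fourth order stationary noise, the minimax probability of missing the peak of the best AR(2) approximation by more than $w\le1/2$ is of order $1/H$, where $H=1+nw^2/(\delta+w)$. For strictly stationary noise it is of order $1/(H+\log(1+nw^2/\delta))$. The least squares AR(2) fit attains both bounds. The minimax mean square errors are of order $1/n$ and $1/(n+\log(1/\delta))$, respectively. Hence no estimator beats the parametric rate in worst case mean square error, unless the noise is strictly stationary and the peak is more than exponentially sharp. The logarithm comes from a sharp small ball inequality for the amplitude of the process.
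\end{abstract}

\section{Introduction}

How accurately the period of a cycle can be estimated depends on how sharp the corresponding spectral peak is. If the spectral density has a long memory pole, its location can be estimated from $n$ observations at, or almost at, the rate $n^{-1}$; see Giraitis, Hidalgo and Robinson (2001) and Hidalgo and Soulier (2004). The rate $n^{-1}$ also appears for autoregressions with complex unit roots; see Ahtola and Tiao (1987) and Chan and Wei (1988). A real root at distance $\delta$ from the unit circle, with $n\delta\to\infty$, leads to the intermediate rate $\sqrt{\delta/n}$; see Phillips and Magdalinos (2007) and Giraitis and Phillips (2012). These results concern linear processes with independent or martingale difference innovations.

Kreiss, Maouris and Paparoditis (2025), referred to as KMP below, dispense with such structure. They consider the causal solution of
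\begin{equation}\label{eq.model}
A(L)X_t=U_t,\qquad A(z)=1-2(1-\delta)\cos(\lambda_0)z+(1-\delta)^2z^2,
\end{equation}
where $L$ is the lag operator and the dependence of the stationary noise $\{U_t\}$ is restricted only through its second and fourth order cumulants. The spectral density of $\{X_t\}$ has a peak of width $\delta$ near $\lambda_0$. Following Yule (1927), KMP fit an AR(2) model. Their target is the peak frequency $\lambda_{0,\delta}$ of the best AR(2) approximation, which tends to $\lambda_0$ as $\delta\to0$. For $\delta=n^{-\alpha}$ and $\alpha<1/3$ they show that the Yule-Walker fit has error $O_P(n^{-(1+\alpha)/2})$, and they name $n^{-2/3}$ as the best rate for this estimator. They give no lower bound.

The purpose of this paper is to find out what any estimator can achieve under these assumptions. Fourth order cumulants control the variances of quadratic forms, so they yield error probabilities of Chebyshev type. For independent data such polynomial tails are often a defect of the estimator which a better estimator removes; see Catoni (2012) and Devroye, Lerasle, Lugosi and Oliveira (2016). We show that in model (\ref{eq.model}) they cannot be removed. Put
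\begin{equation}\label{eq.H}
H=1+\frac{nw^2}{\delta+w},\qquad H_s=H+\log\Big(1+\frac{nw^2}{\delta}\Big).
\end{equation}
Let $\delta$ be small, $w\le1/2$, and $\lambda_0$ bounded away from $0$ and $\pi$. Then the minimax probability of missing $\lambda_{0,\delta}$ by more than $w$ has the exact order $1/H$ if the noise is stationary up to order four, and the exact order $1/H_s$ if it is strictly stationary. No relation between $n$ and $\delta$ is needed.

Two consequences stand out. First, the gain over the parametric rate is lost in mean square. The minimax mean square error is of order $1/n$ in the first class and $1/(n+\log(1/\delta))$ in the second. Second, the notion of stationarity affects the optimal rate in probability. This rate is $\sqrt{\delta/n}+1/n$ in the first class and $\sqrt{\delta/n}$ in the second. Strict stationarity thus makes it possible to pass the barrier $1/n$, but beyond this barrier the error probability decays only logarithmically in $w$.

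The logarithm has a probabilistic origin. The frequency is hard to estimate while the amplitude of the cycle is small. We prove that, for strictly stationary noise, the amplitude is below a small fraction $\epsilon\ge\sqrt\delta$ of its typical size with probability at most $C/\log(1/\epsilon)$. We also prove that this order is attained. To our knowledge neither this inequality nor the minimax bounds were known.

Our examples are white noises whose moments up to order four are those of Gaussian white noise. Sequences that imitate independence up to a fixed order, but whose sums behave abnormally, were constructed by Janson (1988), Benjamini, Kozma and Romik (2006) and Bradley and Pruss (2009). The idea of making a hierarchical block construction stationary by a random shift comes from that literature. Peled, Yadin and Yehudayoff (2011) study how likely a single atypical outcome can be under $k$-wise independence. Gurel-Gurevich, Peres and Zeitouni (2014) localize martingales scale by scale; under their conditional variance bounds the small ball probabilities decay polynomially. We also use L\'evy's midpoint construction, Gaussian quadrature and Le Cam's two point method.

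Section 2 introduces the noise classes, the basic construction and the small ball inequality. Section 3 contains the lower bounds and shows that AR(2) fitting attains them. Section 4 gives an example in which the noise does not change with $n$. All proofs are in Section 5.

Some notation is needed. We fix $M\ge1$ and $\Lambda=[\varepsilon,\pi-\varepsilon]$ with $0<\varepsilon\le\pi/4$. Unless stated otherwise, $c$, $C$ and $\delta_0\le1/2$ are positive constants that depend only on $M$ and $\varepsilon$; the first two may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$, and we compare symmetric matrices in the semidefinite order. Euclidean norms are denoted by $|\cdot|$ or $\|\cdot\|$, and the Frobenius and operator norms by $\|\cdot\|_F$ and $\|\cdot\|_{op}$.

\section{Small Amplitudes of a Process Close to a Pole}

Throughout, $\{X_t\}$ is the causal solution of (\ref{eq.model}) with $\lambda_0\in\Lambda$ and $0<\delta\le\delta_0$. The noise satisfies a uniform version of Assumptions 1 and 2 of KMP.

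\begin{assumption}\label{as.1}
The process $\{U_t,t\in\Z\}$ has mean zero, and its joint moments up to order four are finite and invariant under time shifts. Its spectral density $f_U$ satisfies $2\pi f_U\ge1/M$, and its autocovariances $\gamma_U$ and fourth order cumulants satisfy
\[
\sum_h(1+|h|)|\gamma_U(h)|\le M,\qquad
\sum_{h_1,h_2,h_3}(1+|h_1|+|h_2|+|h_3|)\,|{\rm cum}(U_0,U_{h_1},U_{h_2},U_{h_3})|\le M .
\]
\end{assumption}

Let $\cU$ be the class of these processes and $\cU_s$ the subclass of strictly stationary ones. We call $\{U_t\}$ a \emph{pseudo-Gaussian white noise} if its joint moments up to order four equal those of an i.i.d.\ $N(0,1)$ sequence.

\medskip
\noindent{\bf Remark.} A pseudo-Gaussian white noise belongs to $\cU$ for every $M\ge1$. All our lower bounds use only such noises. They therefore persist if $f_U$ is known and the third and fourth order cumulants are known to vanish. The upper bounds do not use the weights in the two sums.
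\medskip

Write $S_t=(X_t,X_{t-1})^\top$ for the state of the process, so that $X_t=a^\top S_{t-1}+U_t$ with $a=(2(1-\delta)\cos\lambda_0,-(1-\delta)^2)^\top$. Let $a_\delta$ minimize $\E(X_t-b^\top S_{t-1})^2$ over $b\in\R^2$. As in KMP, define
\[
\lambda_{0,\delta}=g(a_\delta),\qquad g(b)=\arccos\Big(\frac{b_1(1-b_2)}{-4b_2}\Big).
\]
The first lemma collects the moment bounds that we need. Part (i) is standard and part (ii) is a uniform version of Lemmas 1(iii) and 2 of KMP.

\begin{lemma}\label{le.1}
Let $U\in\cU$.
\begin{enumerate}
\item[(i)] For absolutely summable complex arrays $(b_t)$ and $(B_{st})$,
\[
M^{-1}\|b\|^2\le\E\Big|\sum_tb_tU_t\Big|^2\le M\|b\|^2,\qquad \var\Big(\sum_{s,t}B_{st}U_sU_t\Big)\le C\|B\|_F^2 .
\]
\item[(ii)] $\E S_tS_t^\top\asymp\delta^{-1}I$, \ $|a_\delta-a|\le C\delta$ \ and \ $|\lambda_{0,\delta}-\lambda_0|\le C\delta$.
\end{enumerate}
\end{lemma}

The amplitude $|S_t|$ thus has typical size $\delta^{-1/2}$. We next show that a pseudo-Gaussian white noise can bring the cycle to rest and then make the series follow a prescribed Gaussian law. For an integer $\ell\ge4$ define the symmetric positive definite matrix $K$ by
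\begin{equation}\label{eq.K}
x^\top Kx=\sum_{t=1}^{\ell}\big(A(L)x_t\big)^2,\qquad x=(x_1,\dots,x_{\ell-2})^\top,
\end{equation}
where $x_t=0$ for all other $t$. For i.i.d.\ $N(0,1)$ noise, $K^{-1}$ is the conditional covariance matrix of $(X_1,\dots,X_{\ell-2})$ given $S_0$ and $S_\ell$.

\begin{proposition}\label{prop.1}
Let $0\le\Sigma\le2K^{-1}$ and $\Delta=K^{1/2}\Sigma K^{1/2}-I$. Let $G=(G_{-1},\dots,G_\ell)$ satisfy $G_{-1}=G_0=G_{\ell-1}=G_\ell=0$ and $(G_1,\dots,G_{\ell-2})\sim N(0,\Sigma)$.
\begin{enumerate}
\item[(i)] There are a pseudo-Gaussian white noise and an event of probability at least $c/(1+\|\Delta\|_F^2)$, given which $(X_{-1},\dots,X_\ell)$ has the law of $G$.
\item[(ii)] There are a strictly stationary and ergodic pseudo-Gaussian white noise, a random variable $\sigma$, and an event of probability at least
\[
\frac{c}{\log(2+1/(\ell\delta))+\|\Delta\|_F^2},
\]
given which $\sigma$ is uniform on $\{0,\dots,\ell-1\}$ and $(X_{-1-\sigma},\dots,X_{\ell-\sigma})$ is independent of $\sigma$ and has the law of $G$.
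\end{enumerate}
\end{proposition}

The logarithmic loss in (ii) is unavoidable, as the main result of this section shows.

\begin{theorem}\label{th.1}
For all $\lambda_0\in\Lambda$, $\delta\le\delta_0$ and $x\ge1$,
\[
\sup_{U\in\cU_s}P\big(X_0^2+X_{-1}^2\le x\big)\asymp\frac{1}{\log(2+1/(\delta x))}.
\]
The order is attained by ergodic pseudo-Gaussian white noises.
\end{theorem}

For Gaussian noise this probability is of order $\min(1,\delta x)$, by Lemma~\ref{le.1}(ii). Over $\cU$ its supremum is bounded away from zero, by Proposition~\ref{prop.1}(i). Moments up to order four therefore do not by themselves keep the amplitude away from zero. They do so in combination with strict stationarity, which turns the probability into an expected fraction of time spent near the origin.

\section{Optimality of the AR(2)-Based Estimator of Periodicity}

We now observe $X_1,\dots,X_n$ with $n\ge4$. An estimator $T_n$ is any measurable function of the observations, and it may depend on $\delta$ and on the tolerance $w$. Recall $H$ and $H_s$ from (\ref{eq.H}).

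\begin{theorem}\label{th.2}
Let $\delta\le\delta_0$ and $0<w\le1/2$, and let $\lambda^{(0)},\lambda^{(1)}\in\Lambda$ satisfy $|\lambda^{(0)}-\lambda^{(1)}|=3w$.
\begin{enumerate}
\item[(i)] There are pseudo-Gaussian white noises $U^{(0)},U^{(1)}$ such that every estimator satisfies
\[
\max_{i=0,1}P_i\big(|T_n-\lambda_{0,\delta}|>w\big)\ge c/H .
\]
Here $P_i$, and $\lambda_{0,\delta}$ under $P_i$, refer to model (\ref{eq.model}) with frequency $\lambda^{(i)}$ and noise $U^{(i)}$.
\item[(ii)] With $H_s$ in place of $H$, the noises can be chosen strictly stationary and ergodic.
\end{enumerate}
Both assertions also hold with $\lambda_0$ in place of $\lambda_{0,\delta}$.
\end{theorem}

We compare this with two AR(2) fits. The least squares coefficients minimize $\sum_{t=3}^n(X_t-b^\top S_{t-1})^2$. The Yule-Walker coefficients of KMP solve the order two Yule-Walker equations with autocovariances
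\[
\widehat\gamma(h)=\frac{2\pi}{n}\sum_{1\le|j|\le\lfloor n/2\rfloor}I_n(2\pi j/n)\cos(2\pi jh/n),\qquad I_n(\omega)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{-it\omega}\Big|^2 .
\]
Applying $g$ to the coefficients gives $\widehat\lambda_{LS}$ and $\widehat\lambda_{YW}$. Where an estimator is not well defined we set it equal to $\pi/2$. Neither estimator uses $\delta$, $w$ or $M$.

\begin{theorem}\label{th.3}
Let $\lambda_0\in\Lambda$, $\delta\le\delta_0$ and $w>0$.
\begin{enumerate}
\item[(i)] If $U\in\cU$ and $\widehat\lambda$ is $\widehat\lambda_{LS}$ or $\widehat\lambda_{YW}$, then $P(|\widehat\lambda-\lambda_{0,\delta}|>w)\le C/H$ and $\E(\widehat\lambda-\lambda_{0,\delta})^2\le C/n$.
\item[(ii)] If $U\in\cU_s$, then $P(|\widehat\lambda_{LS}-\lambda_{0,\delta}|>w)\le C/H_s$.
\end{enumerate}
\end{theorem}

Theorems~\ref{th.2} and \ref{th.3} determine the minimax error probabilities up to constant factors. They also determine the minimax risks.

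\begin{corollary}\label{cor.1}
For all $n\ge4$ and $\delta\le\delta_0$,
\[
\inf_{T_n}\sup_{\lambda_0\in\Lambda,\,U\in\cU}\E(T_n-\lambda_{0,\delta})^2\asymp\frac1n,\qquad
\inf_{T_n}\sup_{\lambda_0\in\Lambda,\,U\in\cU_s}\E(T_n-\lambda_{0,\delta})^2\asymp\frac1{n+\log(1/\delta)} .
\]
If $p>1$ and $e^{-n}\le\delta\le\delta_0$, the minimax value of $\E|T_n-\lambda_{0,\delta}|^p$ over either class is of order $(\delta/n)^{p/2}+1/n$, with constants that also depend on $p$.
\end{corollary}

\noindent{\bf Remark.}
\begin{enumerate}
\item[(i)] Let $\delta=n^{-\alpha}$. The rate $n^{-(1+\alpha)/2}$ of KMP holds for their estimator for all $\alpha\le1$, so $n^{-2/3}$ is not a barrier. Over $\cU$ no estimator is faster than $n^{-(1+\alpha)/2}+n^{-1}$. Over $\cU_s$ least squares has the optimal rate $n^{-(1+\alpha)/2}$ for every $\alpha>0$. In either class and for $p>1$, the rate $n^{-(1+\alpha)/2}$ is attainable in $L^p$ if and only if $p\le2/(1+\alpha)$.
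\item[(ii)] Let $\alpha>1$ and $t\ge2$. For large $n$, the minimax probability over $\cU_s$ of an error above $t\,n^{-(1+\alpha)/2}$ is of order $1/\log t$. To reach a small error probability $\eta$, the factor $t$ must be exponentially large in $1/\eta$.
\item[(iii)] By Lemma~\ref{le.1}(ii), the probability bounds of Theorem~\ref{th.3} also hold for the target $\lambda_0$ if $w\ge C\delta$. The two mean square rates hold for $\lambda_0$ if $\delta\le n^{-1/2}$. Outside these ranges we claim only the lower bounds for $\lambda_0$.
\end{enumerate}

\section{An Example with a Fixed Noise Process}

The least favorable noises of Theorem~\ref{th.2} depend on $n$, whereas KMP keep the noise fixed and let only $\delta$ vary. The loss in mean square occurs in their framework as well. It does not occur for Gaussian noise with the same moments up to order four.

\begin{proposition}\label{prop.2}
Let $\delta=n^{-\alpha}$ with $0<\alpha<1$.
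\begin{enumerate}
\item[(i)] If $U\in\cU$ is Gaussian and $\lambda_0\in\Lambda$, then $\widehat\lambda_{LS}$ and $\widehat\lambda_{YW}$ estimate $\lambda_{0,\delta}$ with mean square error $O(n^{-1-\alpha})$.
\item[(ii)] Let $0<\epsilon_n\to0$. There are two models, each given by a frequency in $\Lambda$ and a strictly stationary pseudo-Gaussian white noise that do not depend on $n$, such that every sequence of estimators satisfies
\[
\limsup_{n\to\infty}\ \frac{n}{\epsilon_n}\,\E(T_n-\lambda_{0,\delta})^2=\infty
\]
in at least one of them.
\end{enumerate}
\end{proposition}

In particular, for $\alpha<1/3$ there is a single noise satisfying all assumptions of KMP for which the rate in their Theorem 1(ii) fails in mean square. The noises in (ii) are mixtures, and we do not claim that they are ergodic.

\section{Technical Results and Proofs}

Put $\rho=1-\delta$, $\phi=\rho e^{i\lambda_0}$ and $Z_t=X_t-\bar\phi X_{t-1}$. Then (\ref{eq.model}) reads
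\begin{equation}\label{eq.Z}
Z_t=\phi Z_{t-1}+U_t .
\end{equation}
Since $\rho\sin\lambda_0\ge c$, the real linear map $S_t\mapsto Z_t$ and its inverse have norm at most $C$. In particular, the companion matrix $F$ of (\ref{eq.model}) satisfies $\|F^k\|_{op}\le C\rho^k$.

For white noise of unit variance let $V_k$ be the covariance matrix of $S_k-F^kS_0$, and $V_\infty$ that of $S_0$. In the coordinates $({\rm Re}\,Z,{\rm Im}\,Z)$ it equals $\sum_{0\le j<k}\rho^{2j}u_ju_j^\top$ with $u_j=(\cos j\lambda_0,\sin j\lambda_0)^\top$. Since $u_ju_j^\top+u_{j+1}u_{j+1}^\top\ge(1-|\cos\lambda_0|)I$, we get
\begin{equation}\label{eq.V}
V_k\asymp\min(k,1/\delta)\,I,\qquad 2\le k\le\infty .
\end{equation}

\noindent{\bf Proof of Lemma~\ref{le.1}:}
(i) The first claim follows from $1/M\le2\pi f_U\le M$. For the second,
\[
{\rm Cov}(U_sU_t,U_uU_v)=\gamma_U(s-u)\gamma_U(t-v)+\gamma_U(s-v)\gamma_U(t-u)+{\rm cum}(U_s,U_t,U_u,U_v).
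\]
This is a symmetric matrix indexed by pairs. Its absolute row sums are at most $2M^2+M$, and hence so is its operator norm.

(ii) By (i), $\E S_tS_t^\top\asymp V_\infty\asymp\delta^{-1}I$. Further, $a_\delta-a=(\E S_0S_0^\top)^{-1}\E S_0U_1$ and $|\E S_0U_1|\le C\sum_h|\gamma_U(h)|$. Finally, $g(2\cos\lambda,-1)=\lambda$, and $g$ is Lipschitz on a neighborhood of $\{(2\cos\lambda,-1):\lambda\in\Lambda\}$. For small $\delta_0$ this neighborhood contains a ball of radius $c$ around $a_\delta$, and the last claim follows. \hfill$\Box$

\medskip
The proof of Proposition~\ref{prop.1} inserts Gaussian mixtures, whose fourth moments are too large. The next lemma provides laws that compensate for this.

\begin{lemma}\label{le.2}
Let $\Delta$ be a symmetric matrix and let $\tau\ge0$ satisfy $\tau\|\Delta\|_F^2\le1/3$. There is a random vector $\xi$, with the same law as $-\xi$, such that for all $u$
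\[
\E(u^\top\xi)^2=|u|^2,\qquad \E(u^\top\xi)^4=3|u|^4-3\tau(u^\top\Delta u)^2 .
\]
\end{lemma}

\noindent{\bf Proof:}
After a rotation, $\Delta={\rm diag}(d_i)$. Let $R_{ii}=1$ and $R_{ij}=-\sin(\pi\tau d_id_j/2)$ for $i\ne j$. Then $\|R-I\|_F\le\pi/6<1$, so $R$ is a correlation matrix. Let $s_i$ be the signs of the coordinates of an $N(0,R)$ vector. Sheppard's formula gives $\E s_is_j=(2/\pi)\arcsin R_{ij}=-\tau d_id_j$ for $i\neq j$.

Put $m_i=\frac32(1-\tau d_i^2)\ge1$. Let $v_i$ equal $m_i$ with probability $1/m_i$ and zero otherwise, and let $e_i$ be fair signs. Take all $v_i$ and $e_i$ independent of each other and of $(s_i)$, and set $\xi_i=e_i\sqrt{v_i(1+s_i)}$. Then $\E\xi_i^2=1$, $\E\xi_i^4=3(1-\tau d_i^2)$, and $\E\xi_i^2\xi_j^2=1-\tau d_id_j$ for $i\ne j$. All moments in which some coordinate has an odd power vanish. Expanding the powers of $u^\top\xi$ gives the claim. \hfill$\Box$

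\medskip
\noindent{\bf Proof of Proposition~\ref{prop.1}:}
We begin with (ii). Let $J\ge0$ be the smallest integer with $\ell_0:=2^J\ell\ge1/\delta$. Then $J+1\le C\log(2+1/(\ell\delta))$. The intervals $[k2^{-j}\ell_0,(k+1)2^{-j}\ell_0]$, $k\in\Z$, are said to have level $j$. Those contained in some $[(3k+1)\ell_0,(3k+2)\ell_0]$ are called central.

For i.i.d.\ $N(0,1)$ noise, $\{S_t\}$ is a Gaussian Markov chain, and its path can be generated in stages.
\begin{enumerate}
\item[(a)] Draw the states at all multiples of $3\ell_0$.
\item[(b)] Draw the pair of states at the endpoints of each central interval of level $0$.
\item[(c)] For $j=0,\dots,J-1$ in turn, draw the state at the midpoint of each interval of level $j$.
\item[(d)] Draw the remaining $\ell-2$ values of $X_t$ in each interval of level $J$.
\end{enumerate}
Each draw in (b)--(d) is a linear function of the two enclosing states plus a fixed matrix times a vector $\xi$. The vectors $\xi$ are standard normal and independent of each other and of (a). In (d) the matrix is $K^{-1/2}$. We keep stage (a) and these linear formulas, and change only the laws of the vectors $\xi$.

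In stage (b), and then at each level, the new vectors will have three properties. They are conditionally independent given everything drawn earlier. Their conditional moments up to order three are standard normal. The unconditional fourth moments of each single vector are standard normal. These properties preserve all joint moments up to order four, by induction. Indeed, a monomial of degree at most four either has degree four in a single new vector, or has degree at most three in each of them. In the second case conditioning reduces it to a monomial in the earlier variables, exactly as in the Gaussian model. Hence $U_t=A(L)X_t$ will be a pseudo-Gaussian white noise. Also $X_t=A(L)^{-1}U_t$, because the mean square of the difference depends only on second moments.

\emph{Stage (b).} The pair has the form $\mu+\Sigma_0^{1/2}\xi$ with $\xi\in\R^4$ and $\E|\mu|^2\le C/\delta$. In the Gaussian model, a bounded invertible linear map sends four consecutive states $S_{k\ell_0}$ to independent vectors with covariances $V_\infty,V_{\ell_0},V_{\ell_0},V_{\ell_0}$. By (\ref{eq.V}) the joint covariance matrix of the four states is at least $c\delta^{-1}I$, and hence so is its Schur complement $\Sigma_0$. Thus $y=-\Sigma_0^{-1/2}\mu$ satisfies $P(|y|\le B)\ge1/2$ for a constant $B$.

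Let $z_k$ and $p_k>0$ be the nodes and weights of the five point Gaussian quadrature rule for $N(0,1)$, and let $l_k$ be the Lagrange polynomials of the nodes. For $|z|\le B$ let $\nu_z$ put mass $\eta$ at $z$ and mass $p_k-\eta l_k(z)$ at each $z_k$. For a small constant $\eta>0$, this is a probability measure with standard normal moments up to order four. If $|y|\le B$, draw the coordinates $\xi_i$ independently from $\nu_{y_i}$. Otherwise draw $\xi$ from $N(0,I)$. With probability at least $\eta^4/2$ we have $\xi=y$, so that both states vanish. Using an independent coin, we select a subevent of probability exactly $q_0=\min(\eta^4/2,1/7)$, and on it we call the interval \emph{active}.

\emph{Stages (c) and (d).} Suppose that each central interval of level $j$ is active with probability $q_j=q_0/(j+1)$, and that active intervals have zero states at both ends. Choose a symmetric matrix $\Delta_j$ and a random variable $\zeta$ with
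\begin{equation}\label{eq.zeta}
\E\zeta=0,\qquad I+\zeta\Delta_j\ge0,\qquad \E\zeta^2\,\|\Delta_j\|_F^2\le2(j+1).
\end{equation}
In a noncentral interval draw $\xi$ from $N(0,I)$. In an active interval draw a fresh copy of $\zeta$ and then $\xi$ from $N(0,I+\zeta\Delta_j)$. This law is symmetric, has covariance $I$, and satisfies
\[
\E(u^\top\xi)^4=3|u|^4+3\E\zeta^2\,(u^\top\Delta_ju)^2 .
\]
In an inactive central interval use Lemma~\ref{le.2} with $\Delta_j$ and $\tau=q_j\E\zeta^2/(1-q_j)$. This is allowed because $\tau\|\Delta_j\|_F^2\le2q_0/(1-q_0)\le1/3$. Averaging the two cases with weights $q_j$ and $1-q_j$ gives $\E(u^\top\xi)^4=3|u|^4$ for all $u$. So the three properties hold.

For $j<J$ take for $\Delta_j$ the $2\times2$ identity. Let $\zeta=-1$ with probability $(j+1)/(j+2)$ and $\zeta=j+1$ otherwise. Then $\E\zeta^2=j+1$ and (\ref{eq.zeta}) holds. If the interval is active and $\zeta=-1$, then $\xi=0$ and the midpoint state vanishes. Exactly in this case we declare both halves active. This has probability $q_j(j+1)/(j+2)=q_{j+1}$, as required.

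For $j=J$ take $\Delta_J=\Delta$, and note that $-I\le\Delta\le I$. Put $p=(J+1)/\max(J+1,\|\Delta\|_F^2)$. Let $\zeta=\pm1$ with probability $p/2$ each and $\zeta=0$ otherwise. Again (\ref{eq.zeta}) holds. Given that an interval is active and $\zeta=1$, the path on it has the law of $G$.

\emph{Random shift.} The successive blocks of length $3\ell_0$ are a fixed function of two consecutive states from (a) and of i.i.d.\ auxiliary variables. The chain in (a) is mixing, so the blocks form a stationary ergodic sequence. Replace $X_t$ by $X_{t+T}$, where $T$ is independent and uniform on $\{0,\dots,3\ell_0-1\}$. The new process is strictly stationary and ergodic, and its moments up to order four are unchanged. Write $T=k\ell+\sigma$ with $0\le\sigma<\ell$. Then $\sigma$ is uniform and independent of $k$. The required event is that $[k\ell,(k+1)\ell]$ is central, is active and has $\zeta=1$. Its probability is
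\[
\frac{q_Jp}{6}=\frac{q_0}{6\max(J+1,\|\Delta\|_F^2)} .
\]

For (i), write the Gaussian vector $(S_0,S_\ell)$ as a matrix times $\xi\in\R^4$, and draw the coordinates of $\xi$ independently from $\nu_0$. Call $[0,\ell]$ active on a subevent of $\{\xi=0\}$ of probability $q_0$. Fill this interval as a central interval in (d), with $J=0$. Generate the values outside $\{-1,\dots,\ell\}$ from their Gaussian conditional law given $(S_0,S_\ell)$. The same moment argument applies, and the required event has probability $q_0p/2$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th.1}:}
For the lower bound apply Proposition~\ref{prop.1}(ii) with $\ell=4\lceil x\rceil$ and $\Sigma=K^{-1}$, so that $\Delta=0$. Given the event there and $\sigma$, the state $S_0$ is centered Gaussian with covariance at most $V_\ell\le CxI$. Hence $|S_0|^2\le x$ with conditional probability at least $c$.

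For the upper bound choose $J$ with $2^J\le1/\delta<2^{J+1}$. For $0\le t<2^J$ we have $1\le|\phi|^{-t}\le4$, and we put
\[
Y_t=\phi^{-t}Z_t=Z_0+\sum_{s=1}^t\phi^{-s}U_s .
\]
Let $T$ be uniform on $\{0,\dots,2^J-1\}$ and independent of $U$. Put $r^2=32x$, $Q=\{|Y_T|\le r\}$ and $q=P(Q)$. Since $|Z_t|^2\le2|S_t|^2$, strict stationarity gives $P(|S_0|^2\le x)\le q$.

Let $\cF_j$ be generated by $U$ and by the dyadic block of length $2^{J-j}$ that contains $T$. Consider the martingales $m_j=\E(Y_T\mid\cF_j)$ and $\theta_j=P(Q\mid\cF_j)$, $0\le j\le J$. Given $\cF_j$, their joint increment equals $\pm(W_j,\beta_j)$ with a fair sign, where $W_j$ and $\beta_j$ are $\cF_j$-measurable. Orthogonality of the increments gives
\begin{equation}\label{eq.beta}
\sum_{j<J}\E\beta_j^2\le q .
\end{equation}
If the block is $\{t_0,\dots,t_0+2h_j-1\}$, where $h_j=2^{J-j-1}$, then $W_j$ is half the difference between the averages of $Y_t$ over its two halves. That is,
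\[
W_j=\sum_sb_{j,s}U_s,\qquad b_{j,s}=\tfrac12\phi^{-s}\big(1-|s-t_0-h_j|/h_j\big)_+ .
\]
Put $\chi_j=|W_j|^2/h_j$. We bound $\E(\one_Q\chi_j)$ from below and from above.

Given $T$, the vectors $b_j$ are fixed, with $\|b_j\|^2\asymp h_j$ and $|\langle b_i,b_j\rangle|\le C\min(h_i,h_j)$. Lemma~\ref{le.1}(i) yields $\E(\chi_j\mid T)\ge c_1$ for a constant $c_1\in(0,1]$, and $\E\chi_j^2\le C$. The matrices $b_jb_j^*/h_j$ of the quadratic forms $\chi_j$ have Frobenius inner products at most $C2^{-|i-j|}$. So the same lemma shows that $\chi_j^0=\chi_j-\E(\chi_j\mid T)$ satisfies $\E(\sum_jd_j\chi_j^0)^2\le C\sum_jd_j^2$ for all real $d_j$. Taking $d_j=\E(\one_Q\chi_j^0)$ and applying the Cauchy-Schwarz inequality, we obtain
\begin{equation}\label{eq.low}
\E(\one_Q\chi_j)\ge c_1q-|d_j|,\qquad\sum_jd_j^2\le Cq .
\end{equation}

Next, $\E(\theta_{i+1}m_{i+1}\mid\cF_i)=\theta_im_i+\beta_iW_i$ and $\theta_Jm_J=\one_QY_T$. Therefore
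\[
\theta_{j+1}|m_{j+1}|\le r\theta_{j+1}+\sum_{j<i<J}\E\big(|\beta_iW_i|\ \big|\ \cF_{j+1}\big).
\]
For at least one of the two signs we have $|m_j\pm W_j|\ge|W_j|$, and for both we have $\theta_{j+1}\ge\theta_j-|\beta_j|$. Hence
\[
(\theta_j-|\beta_j|)|W_j|\le2\E\big(\theta_{j+1}|m_{j+1}|\ \big|\ \cF_j\big).
\]
Combine these two inequalities, multiply by $|W_j|$ and take expectations. This gives
\[
\E(\one_Q|W_j|^2)\le2r\E(\one_Q|W_j|)+2\sum_{j\le i<J}\E|\beta_iW_iW_j| .
\]
Now use $2r|W_j|\le\frac12|W_j|^2+2r^2$ and $\E|W_iW_j|^2\le Ch_ih_j$. We get
\begin{equation}\label{eq.up}
\E(\one_Q\chi_j)\le\frac{4r^2q}{h_j}+e_j,\qquad e_j=C\sum_{j\le i<J}2^{-(i-j)/2}(\E\beta_i^2)^{1/2}.
\end{equation}
By (\ref{eq.beta}) and Young's convolution inequality, $\sum_je_j^2\le Cq$.

Whenever $h_j\ge8r^2/c_1$, the bounds (\ref{eq.low}) and (\ref{eq.up}) imply $c_1q/2\le|d_j|+e_j$. The number $J'$ of such indices is at least $\log_2(1/(\delta x))-C$. Squaring and summing over them gives $J'q^2\le Cq$. This proves the bound when $1/(\delta x)$ is large, and otherwise it is trivial. \hfill$\Box$

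\medskip
\noindent{\bf Proof of Theorem~\ref{th.2}:}
For white noise, $a_\delta=a$ and $\lambda_{0,\delta}=\arccos(k\cos\lambda_0)$ with $k=(1+\rho^2)/(2\rho)\ge1$. This function of $\lambda_0$ has derivative at least one. So for either target, its values under $P_0$ and $P_1$ differ by at least $3w$. The sum of the two error probabilities is then at least the overlap $\int\min(dP_0,dP_1)$ of the two laws of $(X_1,\dots,X_n)$. We bound this overlap from below. A subscript $i$ refers to the frequency $\lambda^{(i)}$.

\emph{Assertion (i), and assertion (ii) for $w\ge1/n$.} Take $\ell=4n$ and $\bar K=K_0+K_1$. In both models apply Proposition~\ref{prop.1} with the same matrix $\Sigma=2\bar K^{-1}\le2K_i^{-1}$. The two matrices $\Delta$ are symmetric and similar to $\pm D$, where
\[
D=\bar K^{-1/2}(K_0-K_1)\bar K^{-1/2}.
\]
By (\ref{eq.K}), $K_i={\bf A}_i^\top{\bf A}_i$ with an $\ell\times(\ell-2)$ convolution matrix ${\bf A}_i$. Put ${\bf A}_\pm={\bf A}_0\pm{\bf A}_1$. Then
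\[
K_0-K_1=\tfrac12({\bf A}_+^\top{\bf A}_-+{\bf A}_-^\top{\bf A}_+),\qquad{\bf A}_+^\top{\bf A}_+\le2\bar K,\qquad{\bf A}_-^\top{\bf A}_-=d^2I,
\]
where $d=2\rho|\cos\lambda^{(0)}-\cos\lambda^{(1)}|\asymp w$. It follows that $\|D\|_F^2\le2d^2\,{\rm tr}\,\bar K^{-1}$.

The matrix $\bar K$ is Toeplitz with symbol $f(\omega)=|A_0(e^{-i\omega})|^2+|A_1(e^{-i\omega})|^2$. On $[-\pi,\pi]$ we have $f\ge d^2/2$ and $f(\omega)\ge c(\delta^2+(|\omega|-\lambda^{(0)})^2)$. Thus $\int1/f\le C/(\delta+w)$. Fourier inversion and the Cauchy-Schwarz inequality give $x_t^2\le x^\top\bar Kx\cdot(2\pi)^{-1}\int1/f$ for every $x$ and $t$. So each diagonal entry of $\bar K^{-1}$ is at most $C/(\delta+w)$, and
\[
\|D\|_F^2\le\frac{Cnw^2}{\delta+w}.
\]
The path $G$ has the same law in both models. Proposition~\ref{prop.1}(i) therefore gives an overlap of at least $c/H$, for every $w$. In Proposition~\ref{prop.1}(ii) we require in addition that $\sigma\le3n$, which has conditional probability at least $3/4$. The sample is then distributed as $(G_{\sigma+1},\dots,G_{\sigma+n})$ in both models. For $w\ge1/n$ we have $1/(\ell\delta)\le nw^2/\delta$, so the overlap is at least $c/H_s$.

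\emph{Assertion (ii) for $w<1/n$.} Take $\ell=4\lceil1/(nw^2)\rceil$, so that $4n\le\ell\le8/(nw^2)$. Apply Proposition~\ref{prop.1}(ii) in model $i$ with $\Sigma=K_i^{-1}$. The event there has probability at least $c/H_s$, and $G$ is the Gaussian AR(2) process conditioned on $S_0=S_\ell=0$. It suffices to show that, for each $s\in[\ell/4,\ell/2)$, the two conditioned laws of $(S_s,X_{s+1},\dots,X_{s+n})$ have overlap at least $c$. Their densities are
\[
\frac{p_{i,s}(0,S_s)\,p_{i,\ell-s-n}(S_{s+n},0)}{p_{i,\ell}(0,0)}\prod_{t=s+1}^{s+n}\varphi\big(A_i(L)X_t\big),
\]
where $\varphi$ is the standard normal density and $p_{i,k}$ is the $k$-step transition density of the state.

Put $v=\min(\ell,1/\delta)$ and let $B\ge1$. By (\ref{eq.V}), $c_B/v\le p_{i,k}(y,y')\le C/v$ for $\ell/4\le k\le\ell$ and $|y|,|y'|\le B\sqrt v$. Let $Q_i$ be the law under which $S_s$ is uniform on the disc of radius $\sqrt v$ and the next $n$ values follow the Gaussian recursion of model $i$. On the set $\{|S_{s+n}|\le B\sqrt v\}$, the conditioned law of model $i$ dominates $c_B'Q_i$ with $c_B'>0$.

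Under $Q_0$ we have $\E|S_t|^2\le Cv$ for $s\le t\le s+n$. Hence the Kullback-Leibler divergence satisfies
\[
{\rm KL}(Q_0,Q_1)=\frac{d^2}2\sum_{t=s+1}^{s+n}\E X_{t-1}^2\le Cnw^2v\le C .
\]
The inequality $\int\min(dQ_0,dQ_1)\ge\frac12\exp(-{\rm KL}(Q_0,Q_1))$, see Tsybakov (2009), Lemma 2.6, bounds the overlap of $Q_0$ and $Q_1$ from below by a constant. Since $Q_0(|S_{s+n}|>B\sqrt v)\le C/B^2$, a large constant $B$ completes the proof. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th.3}:}
Relabel the sample as $X_{-1},\dots,X_m$, where $m=n-2\asymp n$. Sums without limits run over $t=1,\dots,m$. Put $\|Z\|^2=\sum|Z_{t-1}|^2$ and $N=\sum Z_{t-1}U_t$. Let $\widehat a$ be the fitted coefficient vector and $e=|\widehat\lambda-\lambda_{0,\delta}|$. Since $e\le\pi$ and $g$ is Lipschitz near $a_\delta$, we have $e\le C|\widehat a-a_\delta|$ whenever $\widehat a$ is defined.

\emph{Step 1: a deterministic bound.} The least squares equations are $\Gamma\widehat a=\gamma$, with $\Gamma=\sum S_{t-1}S_{t-1}^\top$ and $\gamma=\sum S_{t-1}X_t$. Note that $|\gamma-\Gamma a|\le C|N|$.

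To compare with the Yule-Walker equations, let $s_\pm=\sum_{t=-1}^m(\pm1)^tX_t$. By discrete Fourier inversion, $n\widehat\gamma(h)$ equals the circular sum of lag $h$ products, minus $s_+^2/n$, plus $(-1)^hs_-^2/n$ if $n$ is even. Summing (\ref{eq.model}) gives $A(\pm1)s_\pm=\sum(\pm1)^tU_t+O(|Z_0|+|Z_m|)$, and $|A(\pm1)|\ge c$. So the coefficients of the Yule-Walker equations, multiplied by $n$, differ from $\Gamma$ and $\gamma$ by at most $C\cE$, where
\[
\cE=|Z_0|^2+|Z_m|^2+\frac1m\Big(\sum U_t\Big)^2+\frac1m\Big(\sum(-1)^tU_t\Big)^2,\qquad\E\,\cE\le C/\delta .
\]
For least squares we set $\cE=0$.

For a unit vector $y$ we can write $y^\top S_t={\rm Re}(zZ_t)$ with $|z|\asymp1$. By (\ref{eq.Z}) and ${\rm Im}\,\phi\ge c$,
\[
|Z_{t-1}|^2\le C\big((y^\top S_{t-1})^2+(y^\top S_t)^2+U_t^2\big).
\]
Sum this over $1\le t<m$ and use $|Z_{m-1}|\le|Z_{m-2}|+|U_{m-1}|$. This gives $\|Z\|^2\le C(y^\top\Gamma y+\sum U_t^2)$. Hence there is a constant $c_*>0$ such that, if $\sum U_t^2+\cE<c_*\|Z\|^2$, the matrix of the equations is at least $c\|Z\|^2I$, and
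\begin{equation}\label{eq.det}
|\widehat a-b|\le C\,\frac{|\gamma-\Gamma b|+\cE}{\|Z\|^2}\qquad\mbox{for }b\in\{a,a_\delta\}.
\end{equation}

\emph{Step 2: errors larger than the peak width.} Let $\max(\delta,C_1/m)\le u\le1/2$, where $C_1$ is a large constant. We construct an event $\Omega_u$ with $P(\Omega_u^c)\le C/(mu)$ on which
\begin{equation}\label{eq.Omega}
\|Z\|^2\ge cm/u,\qquad\sum U_t^2+\cE+|N|\le Cu\|Z\|^2 .
\end{equation}
The idea is to compare $Z_t$ with a process of peak width $u$. Put $\psi=(1-u)e^{i\lambda_0}$. By (\ref{eq.Z}),
\begin{equation}\label{eq.dec}
Z_t=\psi^tZ_0+Y_t+D_t,\qquad Y_t=\sum_{s=1}^t\psi^{t-s}U_s,\qquad D_t=(\phi-\psi)\sum_{s=1}^t\psi^{t-s}Z_{s-1}.
\end{equation}
Regard $Z$, $Y$, $D$ and $h=(\psi^t)$ as vectors indexed by $0\le t<m$. Then $\|h\|^2\asymp1/u$. Since $|\phi-\psi|\le u$, we have $\|D\|\le\|Z\|$ and $|D_m|^2\le u\|Z\|^2$. Let $\Pi$ be the projection onto the orthogonal complement of $h$, and put $Y'_s=\sum_{t=s+1}^m\psi^{t-1-s}U_t$ for $1\le s<m$.

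The matrices that map $U$ to $Y$, $\Pi Y$ and $Y'$ have operator norm at most $1/u$ and squared Frobenius norm at most $m/u$. By Lemma~\ref{le.1}(i), the squared norms of these three vectors have means at most $Cm/u$ and variances at most $Cm/u^3$. Also $\E\|\Pi Y\|^2\ge\E\|Y\|^2-M/u^2\ge cm/u$ if $C_1$ is large. The sums $\sum U_t^2$ and $\sum U_tY_{t-1}$ have means $O(m)$ and variances $O(m/u)$. The variables $|Y_m|^2$, $|\sum\psi^{t-1}U_t|^2$ and $m^{-1}(\sum(\pm1)^tU_t)^2$ have means at most $C/u$. By the inequalities of Chebyshev and Markov, with probability at least $1-C/(mu)$ these last four variables are at most $m$ and
\[
\|\Pi Y\|^2\ge cm/u,\qquad\|Y\|^2+\|Y'\|^2\le Cm/u,\qquad\sum U_t^2+\Big|\sum U_tY_{t-1}\Big|\le Cm .
\]
This defines $\Omega_u$.

On $\Omega_u$, the identity $\Pi Y=\Pi(Z-D)$ gives $m\le Cu\|Z\|^2$. Next, $|Z_0|\,\|h\|\le2\|Z\|+\|Y\|\le C\|Z\|$, so $|Z_0|^2\le Cu\|Z\|^2$. By (\ref{eq.dec}) the same bound holds for $|Z_m|^2$, and hence for $\cE$. Finally,
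\[
N=Z_0\sum\psi^{t-1}U_t+\sum U_tY_{t-1}+(\phi-\psi)\sum_{s=1}^{m-1}Z_{s-1}Y_s' ,
\]
so $|N|\le|Z_0|\sqrt m+Cm+u\|Z\|\,\|Y'\|\le Cu\|Z\|^2$. This proves (\ref{eq.Omega}).

Choose a constant $u_0\le1/2$ so small that (\ref{eq.Omega}) implies the condition for (\ref{eq.det}) when $u\le u_0$, and take $\delta_0\le u_0$. For such $u$, (\ref{eq.det}) and Lemma~\ref{le.1}(ii) give $e\le C_2u$ on $\Omega_u$ with a constant $C_2$. With $u=\min(w/C_2,u_0)$ we obtain
\begin{equation}\label{eq.large}
P(e>w)\le\frac{C}{nw}\qquad\mbox{for }C_2\delta\le w\le\pi .
\end{equation}
If $mu<C_1$, this bound is trivial.

\emph{Step 3: errors smaller than the peak width.} We show that
\begin{equation}\label{eq.small}
\E\min(e,C_2\delta)^2\le C\delta/n .
\end{equation}
This is trivial if $m\delta<C_1$. Otherwise consider $R=\gamma-\Gamma a_\delta=\sum S_{t-1}U_t+\Gamma(a-a_\delta)$, which has mean zero by the definition of $a_\delta$. The matrix that maps $U$ to $(S_0,\dots,S_{m-1})$ has operator norm at most $C/\delta$ and squared Frobenius norm at most $Cm/\delta$. Lemma~\ref{le.1} gives
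\[
\E|R|^2\le C(m/\delta+\delta^2\cdot m/\delta^3)\le Cm/\delta .
\]
On $\Omega_\delta$, (\ref{eq.det}) yields $e\le C\delta(|R|+\cE)/m$. So the left side of (\ref{eq.small}) is at most
\[
C\delta^2P(\Omega_\delta^c)+C\frac{\delta^2}{m^2}\E|R|^2+C\frac{\delta^2}{m}\E\,\cE\le C\frac\delta m .
\]
By (\ref{eq.large}), (\ref{eq.small}) and Markov's inequality, $P(e>w)\le\min\{1,C(\delta+w)/(nw^2)\}\le C/H$ for all $w$. Integrating (\ref{eq.large}) against $2w\,dw$ and adding (\ref{eq.small}) gives $\E e^2\le C/n$. This proves (i).

\emph{Step 4: strictly stationary noise.} Consider least squares, and first let $w\le1/n$. Then $H\le2$. Put $\kappa=nw^2/\delta$. We may assume that $\kappa$ exceeds a large constant, and we must show $P(e>w)\le C/\log\kappa$. Note that $n\delta\le1/\kappa$. Put $x=1/(\delta\sqrt\kappa)\ge n\sqrt\kappa$.

Use (\ref{eq.dec}) with $\psi=\phi$, so that $D=0$ and $\|h\|^2\ge m/16$. By Theorem~\ref{th.1}, $|Z_0|^2\ge x$ with probability at least $1-C/\log\kappa$. By Lemma~\ref{le.1}(i),
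\[
\E\|Y\|^2\le Cm^2,\qquad\E\sum U_t^2+\E\Big|\sum\phi^{t-1}U_t\Big|^2+\E\Big|\sum U_tY_{t-1}\Big|\le Cm .
\]
Hence, with probability at least $1-C\kappa^{-1/4}$,
\[
\|Y\|^2\le\frac{mx}{64},\quad\sum U_t^2<\frac{c_*mx}{64},\quad\Big|\sum\phi^{t-1}U_t\Big|\le\kappa^{1/8}\sqrt m,\quad\Big|\sum U_tY_{t-1}\Big|\le\kappa^{1/4}m .
\]
On the intersection of the two events, $\|Z\|^2\ge m|Z_0|^2/64$, and (\ref{eq.det}) gives
\[
e\le C\Big(\frac{\kappa^{1/8}}{\sqrt{nx}}+\frac{\kappa^{1/4}}{x}+\delta\Big)\le Cw\kappa^{-1/8}\le w .
\]
Here we used $(nx)^{-1/2}=w\kappa^{-1/4}$, $1/x\le w\kappa^{-1/2}$ and $\delta\le w/\kappa$. This proves (ii) for $w\le1/n$.

For $w>1/n$, part (i) and the case $w=1/n$ give $P(e>w)\le C/\{H+\log(1+1/(n\delta))\}$. If $w\le\delta$, then $\log(1+\kappa)\le\kappa\le2H$. If $w>\delta$, then $\log(1+\kappa)\le\log(1+1/(n\delta))+2\log(nw)$ and $nw\le2H$. In both cases the bound is at most $C/H_s$. \hfill$\Box$

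\medskip
\noindent{\bf Proof of Corollary~\ref{cor.1}:}
For $w=1/2$ we have $H\le Cn$ and $H_s\le C(n+\log(1/\delta))$. For $w=\sqrt{\delta/n}$ we have $H_s\le3$. Theorem~\ref{th.2} at these two values gives all lower bounds.

Theorem~\ref{th.3}(i) gives $\E e^2\le C/n$. Over $\cU_s$, part (ii) gives in addition
\[
\E e^2\le\delta^{1/2}+\pi^2P(e>\delta^{1/4})\le C/\log(1/\delta).
\]
For $p\ge2$ use $e^p\le\pi^{p-2}e^2$. For $1<p<2$ integrate $P(e>w)\le C\min\{1,\delta/(nw^2)\}+C/(nw)$ against $pw^{p-1}dw$ over $(0,\pi)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{prop.2}:}
(i) A centered real quadratic form $Q$ in Gaussian variables satisfies $\E Q^4\le15(\E Q^2)^2$. In Step 2 above we may therefore double the exponents in the inequalities of Chebyshev and Markov. This gives $P(\Omega_u^c)\le C/(mu)^2$, and (\ref{eq.large}) improves to $C/(nw)^2$. Together with (\ref{eq.small}) we get $\E e^2\le C(\delta/n+n^{-2}\log(1/\delta))$, which is $O(n^{-1-\alpha})$.

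(ii) Fix two frequencies in $\Lambda$ at distance $3/2$. Choose $4\le n_1<n_2<\dots$ with $n_k^{-\alpha}\le\delta_0$ and $\epsilon_{n_k}\le4^{-k}$. Let $U^{(0,k)}$ and $U^{(1,k)}$ be the noises of Theorem~\ref{th.2}(ii) for $n=n_k$, $\delta=n_k^{-\alpha}$ and $w=1/2$. Let the law of $U^{(i)}$ be the mixture of the laws of $U^{(i,k)}$, $k\ge1$, with weights $2^{-k}$. All components have the same moments up to order four, so $U^{(i)}$ is a strictly stationary pseudo-Gaussian white noise. At $n=n_k$, every estimator has mean square error at least $c2^{-k}/n_k\ge c2^k\epsilon_{n_k}/n_k$ in one of the two models. For one of the models this happens for infinitely many $k$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{AT} Ahtola, J. and Tiao, G.~C. (1987). Distributions of least squares estimators of autoregressive parameters for a process with complex roots on the unit circle. \emph{J. Time Ser. Anal.} 8, 1--14.
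\bibitem{BKR} Benjamini, I., Kozma, G. and Romik, D. (2006). Random walks with $k$-wise independent increments. \emph{Electron. Commun. Probab.} 11, 100--107.
\bibitem{BP} Bradley, R.~C. and Pruss, A.~R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Process. Appl.} 119, 3300--3318.
\bibitem{Ca} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\bibitem{CW} Chan, N.~H. and Wei, C.~Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16, 367--401.
\bibitem{DLLO} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R.~I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2695--2725.
\bibitem{GHR} Giraitis, L., Hidalgo, J. and Robinson, P.~M. (2001). Gaussian estimation of parametric spectral density with unknown pole. \emph{Ann. Statist.} 29, 987--1023.
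\bibitem{GP} Giraitis, L. and Phillips, P.~C.~B. (2012). Mean and autocovariance function estimation near the boundary of stationarity. \emph{J. Econometrics} 169, 166--178.
\bibitem{GPZ} Gurel-Gurevich, O., Peres, Y. and Zeitouni, O. (2014). Localization for controlled random walks and martingales. \emph{Electron. Commun. Probab.} 19; arXiv:1309.4512.
\bibitem{HS} Hidalgo, J. and Soulier, P. (2004). Estimation of the location and exponent of the spectral singularity of a long memory process. \emph{J. Time Ser. Anal.} 25, 55--81.
\bibitem{Ja} Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics} 23, 439--448.
\bibitem{KMP} Kreiss, J.-P., Maouris, P. and Paparoditis, E. (2025). Detecting periodicity of a general stationary time series via AR(2)-model fitting. arXiv:2511.23094.
\bibitem{PYY} Peled, R., Yadin, A. and Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures Algorithms} 38, 502--525.
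\bibitem{PM} Phillips, P.~C.~B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. \emph{J. Econometrics} 136, 115--130.
\bibitem{Ts} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.
\bibitem{Yu} Yule, G.~U. (1927). On a method of investigating periodicities in disturbed series, with special reference to Wolfer's sunspot numbers. \emph{Philos. Trans. Roy. Soc. London Ser. A} 226, 267--298.
\end{thebibliography}

\end{document}
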